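\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\Wone}{\mathsf{W}_1}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Est}{\mathsf{T}(\tilde\mu_n)}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Robust Wasserstein Estimation of\\ Resilient Distributions in Polynomial Time}
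\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is $(\rho,\eps)$-resilient under the Wasserstein distance $\Wp$ if deleting an $\eps$-fraction of its mass moves it by at most $\rho$. Nietert, Cummings, and Goldfeld showed that resilient distributions can be learned from adversarially corrupted samples to within $O(\rho)$ plus the sampling error, using an estimator with no known efficient implementation. We ask how much of this guarantee survives in polynomial time. We give a single polynomial-time estimator that is told only $\eps\le 0.49$ and applies to every resilient distribution on $\R^d$, for all $p$ at once. Under $\Wone$, with $n$ samples, it loses a factor $O(\min\{d,\log n\}^{1/4})$ on $\rho$, where covariance-based filters lose $\sqrt d$. For $p>1$ the loss is $O(p(\log n\cdot\log\frac1\eps)^{1/4})$, and it is bounded once $d$ and $p$ are fixed. The estimator solves a semidefinite relaxation of the Lipschitz constraint in the space surrounding the data. As a by-product, we approximate the Lipschitz concentration of $n$ Euclidean points within a factor $O((\log n)^{1/4})$, improving on the $O(\sqrt{\log n})$ given by random projection.
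\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mu$ on $\R^d$, with empirical measure $\hat\mu_n$. An adversary inspects them and replaces at most $\eps n$, producing $\tilde X_1,\dots,\tilde X_n$ with empirical measure $\tilde\mu_n$. The goal is to recover $\mu$ in the $p$-Wasserstein distance $\Wp$. Nietert, Cummings, and Goldfeld \cite{NCG} identified a condition that governs this task. A distribution belongs to the resilient family $\cW_p(\rho,\eps)$ if
\begin{equation}\label{eq:res}
\Wp(\mu,\mu')\le\rho\quad\text{for every probability measure }\mu'\le\tfrac{1}{1-\eps}\mu .
\end{equation}
For $\mu\in\cG\subseteq\cW_p(\rho,2\eps)$, they proved that projecting $\tilde\mu_n$ onto $\cG$ under a partial transport distance has risk $O(\rho+\E\,\Wp(\hat\mu_n,\mu))$.

No efficient method is known for this projection in general, and existing efficient estimators work with moments instead. Moments can be a poor proxy for resilience. The standard Gaussian satisfies \eqref{eq:res} for $p=1$ with $\rho=O(\eps\sqrt{\log(1/\eps)})$ in every dimension. Yet the mixture
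\begin{equation}\label{eq:mixture}
(1-\eps)\,\cN(0,I_d)+\eps\,\mathrm{Unif}(\{\pm1\}^d)
\end{equation}
has the same mean and covariance, and lies at $\Wone$ distance $\Omega(\eps\sqrt d)$ from it, as the test function $\dist(\cdot,\{\pm1\}^d)$ shows. This raises the following question.
\begin{quote}
\emph{If $\mu$ is known only to be resilient, how close to $\rho$ can a polynomial-time estimator get?}
\end{quote}

\subsection{Our Contributions}

Write $d_\star=d\wedge\log n$ and $\ell=\log(1/\eps)\wedge\bigl(d_\star\log(2d_\star)\bigr)$, and set
\begin{equation}\label{eq:K}
K_1=d_\star^{1/4},\qquad K_p=(d_\star\ell)^{1/4}+\sqrt{\ell}\quad\text{for }p>1 .
\end{equation}
We construct a deterministic polynomial-time estimator $\mathsf T$, which reweights the corrupted sample and takes only $\eps$ as a parameter. For every $p\ge1$ and every $\mu\in\cW_p(\rho,\eps)$, it satisfies (Theorem~\ref{thm:main})
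\[
\Wp\bigl(\Est,\mu\bigr)\lesssim p\,\bigl(K_p\,\rho+\Wp(\hat\mu_n,\mu)\bigr).
\]
The factor $K_p$ does not multiply the sampling error. To our knowledge, this is the first polynomial-time guarantee for the full family $\cW_p(\rho,\eps)$ under arbitrary corruptions. For $p=1$, it replaces the $\sqrt d$ seen in \eqref{eq:mixture} by $d^{1/4}$. For fixed $d$ and $p$, it matches the bound of \cite{NCG} up to a constant, uniformly in $\eps$ and $n$. The same estimator retains the optimal corruption error for the moment classes of \cite{NCG}, up to the factor $p$ (Corollary~\ref{cor:moments}). It also approximates the Lipschitz concentration of a finite Euclidean set within $O(d_\star^{1/4})$ (Corollary~\ref{cor:conc}).

The usual relaxation of a Lipschitz function is a vector-valued Lipschitz map on the data. It admits the identity map, whose fluctuations under a Gaussian have size $\sqrt d$. We instead bound the \emph{Frobenius} norm of the Jacobian, throughout a neighborhood of the data. After dimension reduction, this takes polynomially many constraints. The main step of the analysis shows that slightly smoothing such a map makes its local Gaussian width small. Balancing this gain against the displacement caused by smoothing gives the exponent $1/4$.

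Section~\ref{sec:prelim} collects notation and standard tools, and Section~\ref{sec:structure} states three structural results. Section~\ref{sec:estimation} presents the estimator and its guarantees. Proofs appear in Section~\ref{sec:proofs}.

\subsection{Related Work}

The closest algorithmic work is by Nietert, Goldfeld, and Shafiee \cite{NGS}, who adapt spectral filtering \cite{DKK} to $\Wone$. Their corruption error is $O(\sqrt{d\eps})$ under bounded covariance, which is optimal for that class. For near-isotropic stable distributions it is $\sqrt d$ times the error of robust mean estimation. Xu, Chen, and Huang \cite{XCH} select the subsample farthest from the data in $\Wone$ and analyze it for resilient distributions. Their guarantee assumes a geometric restriction on the outliers, and their estimator is defined by a nonconvex program.

Resilience was introduced by Steinhardt, Charikar, and Valiant \cite{SCV} and generalized in \cite{ZJS}. We follow the plan of \cite{SCV}: pass to a well-behaved core of the clean distribution, then choose weights against a convex relaxation of a variance. Their algorithm takes a good relaxation as given. For Lipschitz test functions, the largest variance is the spread constant \cite{ABS}. Naor \cite[Section 7]{Naor} showed that its standard semidefinite relaxation has a nearly logarithmic gap even on Euclidean sets, that is, nearly $\sqrt{\log n}$ in units of length.

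Several of our tools come from graph partitioning. Relaxations of vertex expansion are studied in \cite{BHT,LRV}, where Gaussian rounding loses the square root of the logarithm of the degree. Our constraint \eqref{eq:S} is the spreading constraint of \cite{BFK}. The random sets in Section~\ref{prf:admissible} are a variant of orthogonal separators \cite{CMM,LM}, and a logarithmic dependence on the set size is familiar from \cite{RST}. The proof of Lemma~\ref{lem:width} uses the idea of bounding selection bias by mutual information, due to Russo and Zou \cite{RZ}. The halving argument in Section~\ref{prf:sound} goes back to Gromov and Milman \cite{GM}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\Fr$ for the Frobenius norm, $B(x,r)$ for a closed ball, and $A^r=\{x:\dist(x,A)<r\}$. The total mass of a positive measure $\alpha$ is $|\alpha|$. For $|\alpha|=|\beta|$, let $\Wp(\alpha,\beta)^p$ be the least value of $\int\|x-y\|^p\,d\pi$ over measures $\pi$ with marginals $\alpha$ and $\beta$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

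Throughout, $1/n\le\eps\le0.49$ and $\eta=\eps/1000$. (If $\eps<1/n$, no sample is corrupted.) The inliers are $I=\{i:\tilde X_i=X_i\}$, so that $|I|\ge(1-\eps)n$. The sampling error is $\Delta_p=\Wp(\hat\mu_n,\mu)$. We have not optimized any constants.

\paragraph{Transport.} The next fact is used repeatedly. Its first part leaves the common mass in place. Its second part applies the Markov kernel of an optimal coupling to $\alpha'$.

\begin{fact}\label{fact:transport}
Let $|\alpha|=|\beta|$.
(i) For every finite positive measure $\gamma$, $\Wp(\alpha+\gamma,\beta+\gamma)\le\Wp(\alpha,\beta)$.
(ii) If $0\le\alpha'\le c\alpha$, there is $\beta'\le c\beta$ with $|\beta'|=|\alpha'|$ and $\Wp(\alpha',\beta')\le c^{1/p}\Wp(\alpha,\beta)$.
\end{fact}

\paragraph{Standard tools.} We use the following known results.
\begin{itemize}
\item Any $n$ Euclidean points can be mapped into $\R^{O(\log n)}$, in deterministic polynomial time, so that each distance is multiplied by a factor in $[1/2,1]$ \cite{JL,EIO}.
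\item A $1$-Lipschitz map from a subset of $\R^d$ to $\R^k$ has a $1$-Lipschitz extension to $\R^d$ \cite{Kir}.
\item A convex function that can be evaluated to any accuracy in polynomial time can be minimized to any accuracy in polynomial time over a convex body with a polynomial-time membership test and known inner and outer balls \cite[Chapter 4]{GLS}.
\item The Gaussian Poincar\'e inequality: $\Var f(Z)\le1$ if $Z\sim\cN(0,I_k)$ and $f$ is $1$-Lipschitz.
\item The Donsker--Varadhan inequality: $\E_P\,\phi\le\KL(P\|Q)+\log\E_Q\,e^{\phi}$.
\end{itemize}

\section{Resilience, Expansion, and Smoothing}\label{sec:structure}

We need two consequences of resilience and one property of Gaussian smoothing. All three are proved in Section~\ref{prf:structure}. The first says that sets of mass about $\eps$ grow when they are enlarged by about $\rho\eps^{-1/p}$.

\begin{proposition}[Resilience implies expansion]\label{prop:expansion}
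Let $\mu\in\cW_p(\rho,\eps)$ with $\rho>0$, and put $r_0=10^6\rho\,\eps^{-1/p}$. Set $\theta=0.49$ if $p=1$ and $\theta=\eps$ if $p>1$. Then every Borel set $A$ with $\mu(A)\ge\eta$ satisfies $\mu(A^{r_0})>2.03\,\theta$.
\end{proposition}

For $p=1$ the enlargement covers most of the distribution, while for $p>1$ it need only have mass of order $\eps$. This accounts for the two cases in \eqref{eq:K}. The second consequence is that outliers are harmless once they have been moved onto $\mu$ with bounded density.

\begin{proposition}[Absorbing outliers]\label{prop:absorb}
Let $\mu\in\cW_p(\rho,\eps)$. Suppose that positive measures $\alpha\le\mu$ and $\beta\le1000\mu$ satisfy $|\alpha|\ge1-2.003\eps$, $|\beta|\le\eps$, and $|\alpha+\beta|\le1$. Then $\Wp(\alpha+\beta,|\alpha+\beta|\,\mu)\lesssim\rho$.
\end{proposition}

The last result is the source of the fourth root.

\begin{lemma}[Local width after smoothing]\label{lem:width}
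Let $r,s>0$ and $x\in\R^k$. Let $F:\R^k\to\R^N$ be Lipschitz, with $\|\nabla F\|_\Fr^2\le b$ almost everywhere on $B(x,r+2s\sqrt k)$. Let $\xi$ have law $\cN(0,s^2I_k)$ conditioned on $\|\xi\|\le2s\sqrt k$, and set $G(y)=\E F(y+\xi)$. Then, for $g\sim\cN(0,I_N)$ and every finite nonempty $A\subset B(x,r)$,
\[
\E\max_{y\in A}\bigl|\langle g,G(y)-G(x)\rangle\bigr|\le 2r\Bigl(1+\frac rs\Bigr)\sqrt b .
\]
\end{lemma}

The bound does not depend on $k$, $N$, or $|A|$. Without smoothing, the left side can be of order $r\sqrt{kb}$, since $F$ may consist of $2^k$ disjoint bumps with orthogonal values.

\section{Efficient Robust Estimation under $\Wp$}\label{sec:estimation}

We first reduce the dimension. We compute $y_1,\dots,y_n\in\R^k$, with $k\lesssim d_\star$, such that
\begin{equation}\label{eq:JL}
\|y_i-y_j\|\le\|\tilde X_i-\tilde X_j\|\le2\|y_i-y_j\|\qquad\text{for all }i,j .
\end{equation}
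If $d\le\log n$, we take $y_i=\tilde X_i$. Padding with zeros makes $k$ a perfect square.

For $S\subsetneq[n]$, define the \emph{depth function} $f_S(y)=\min_{j\notin S}\|y-y_j\|$. We seek weights under which no set $S$ of about $\eps n$ points carries much weight at large depth. There are exponentially many such sets, so we relax. Proofs for this section are in Section~\ref{prf:estimation}.

\paragraph{The relaxation.} Fix $\Gamma=10^{25}$. Given a scale $R>0$, let $h=R/\sqrt k$. Let $z_i$ be a point of the lattice $h\Z^k$ nearest to $y_i$, so that $\|z_i-y_i\|\le R/2$. Put $\Lambda_i=h\Z^k\cap B(y_i,4R)$. Write $z'\sim z$ if $z'$ is one of the $2k$ lattice neighbors of $z$, and let $\Lambda$ consist of $\bigcup_i\Lambda_i$ and all neighbors of its points.

\begin{definition}[Test pairs]
A \emph{test pair} at scale $R$ is a map $F:\Lambda\to\R^N$, for any $N$, together with $b\in[0,4]^n$, such that $\|F\|^2\le8\Gamma R^2$ on $\Lambda$ and, with $F_i=F(z_i)$,
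\begin{align}
\sum_{z'\sim z}\|F(z')-F(z)\|^2&\le h^2b_i &&\text{for all }i\in[n],\ z\in\Lambda_i,\label{eq:G}\\
\frac1n\sum_{j=1}^n\bigl(\|F_i\|^2-\|F_i-F_j\|^2\bigr)_+&\le(\eps+\eta)\|F_i\|^2 &&\text{for all }i\in[n].\label{eq:S}
\end{align}
\end{definition}

Constraint \eqref{eq:G} is a discrete form of the bound $\|\nabla F\|_\Fr^2\le b_i$ near $y_i$. Constraint \eqref{eq:S} holds whenever at most $(\eps+\eta)n$ of the $F_j$ are nonzero. Define
\[
\cQ=\Bigl\{w\in[0,\tfrac1n]^n:\sum_iw_i\ge1-\eps-2\eta\Bigr\},\qquad
\Phi_R(w)=\max_{(F,b)}\sum_{i=1}^nw_i\Bigl(\frac{\|F_i\|^2}{\Gamma R^2}-b_i\Bigr),
\]
where the maximum is over test pairs. The function $\Phi_R$ is convex and nonnegative. We call the scale $R$ \emph{admissible} if $\min_{\cQ}\Phi_R=0$.

\paragraph{The estimator.} Let $\tau=\eta/n$ and $L=10^{13}$. Let $R_0$ be the largest power of two such that $LR_0$ is smaller than every nonzero distance $\|y_i-y_j\|$, with $R_0=1$ if there is no nonzero distance.
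\begin{enumerate}
\item For $R=R_0,2R_0,4R_0,\dots$, find $w\in\cQ$ minimizing $\Phi_R$ to within $\tau/4$, and evaluate $\Phi_R(w)$ to within $\tau/4$. Stop when the computed value is at most $\tau/2$.
\item Put $\bar w_i=w_i\mathbf 1\{w_i\ge\tau\}$ and return $\Est=\sum_i\bar w_i\delta_{\tilde X_i}\big/\sum_i\bar w_i$.
\end{enumerate}
The loop stops no later than the first admissible scale it meets, and $\Phi_R(w)\le\tau$ when it stops. Let $\hat R$ denote the final scale, with the convention that $\hat R=0$ if the loop stops at $R_0$. Thus
\begin{equation}\label{eq:stop}
\hat R\le2R_\star\quad\text{whenever every scale }R\ge R_\star\text{ is admissible.}
\end{equation}

\begin{proposition}[Running time]\label{prop:time}
On every rational input, $\mathsf T$ runs in time polynomial in $n$, $d$, and the bit length of the input.
\end{proposition}

\subsection{Finite-Sample Guarantees}

The analysis has two halves. The first shows that the final scale controls the error.

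\begin{proposition}[Error at the final scale]\label{prop:sound}
For every $p\ge1$ and every $S\subset[n]$ with $|S|\le(\eps+\eta)n$,
\begin{equation}\label{eq:depth}
\Bigl(\sum_i\bar w_i\,f_S(y_i)^p\Bigr)^{1/p}\lesssim p\,\eps^{1/p}\hat R .
\end{equation}
If moreover $\mu\in\cW_p(\rho,\eps)$, then $\Wp(\Est,\mu)\lesssim\rho+\Delta_p+p\,\eps^{1/p}\hat R$.
\end{proposition}

The second half bounds the gap of the relaxation.

\begin{theorem}[Admissible scales]\label{thm:admissible}
There is an absolute constant $C$ such that, if $\mu\in\cW_p(\rho,\eps)$ with $\rho>0$, then every scale $R\ge C\eps^{-1/p}(K_p\,\rho+\Delta_p)$ is admissible.
\end{theorem}

To see where $K_1$ comes from, let $r\approx\rho/\eps$ be the expansion radius of Proposition~\ref{prop:expansion}. Smoothing a test pair at width $s$ changes its values by $O(s\sqrt k)$. By Lemma~\ref{lem:width}, a random projection of the smoothed map varies by $O(r^2/s)$ over a ball of radius $r\ge s$. If $\|F\|$ were much larger than both quantities, level sets of this projection would fail to expand. The choice $s=rk^{-1/4}$ makes both equal to $rk^{1/4}$.

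Proposition~\ref{prop:sound}, Theorem~\ref{thm:admissible}, and \eqref{eq:stop} combine to give our main result. The case $\rho=0$ follows by letting $\rho\downarrow0$.

\begin{theorem}[Polynomial-time estimation under resilience]\label{thm:main}
For every $p\ge1$, every $\mu\in\cW_p(\rho,\eps)$ on $\R^d$, and every corruption of at most $\eps n$ samples,
\[
\Wp\bigl(\Est,\mu\bigr)\lesssim p\,\bigl(K_p\,\rho+\Wp(\hat\mu_n,\mu)\bigr).
\]
Here $K_1=(d\wedge\log n)^{1/4}$, and $K_p\lesssim\bigl(\log n\cdot\log\frac1\eps\bigr)^{1/4}\wedge\sqrt{d\log(2d)}$ for $p>1$.
\end{theorem}

The bound holds for every realization of $X_1,\dots,X_n$, and independence is not used. It therefore also covers the local perturbations of \cite{NGS}, whose size is simply added to $\Delta_p$.

An error of order $\rho$ is unavoidable, even with unlimited data and time. Indeed, if $\|x\|=\rho\eps^{-1/p}$, then $\delta_0$ and $(1-\eps)\delta_0+\eps\delta_x$ both lie in $\cW_p(\rho,\eps)$. They are at total variation distance $\eps$ and $\Wp$ distance $\rho$.

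\begin{example}[Lipschitz generators]
Let $\mu$ be the image of a standard Gaussian, of any dimension, under an unknown $1$-Lipschitz map. Gaussian concentration gives $\mu\in\cW_1(O(\eps\sqrt{\log(1/\eps)}),\eps)$. The corruption error of $\mathsf T$ under $\Wone$ is therefore $O(d_\star^{1/4}\eps\sqrt{\log(1/\eps)})$, compared with $O(\sqrt{d\eps})$ from the covariance bound.
\end{example}

\begin{example}[Curves]
The quantile coupling shows that $\mathrm{Unif}([0,1])\in\cW_p(\eps,\eps)$ for every $p$. The same then holds for arc length measure on any curve of length one. For an unknown such curve, the corruption error of $\mathsf T$ is $O(pK_p\eps)$, whereas moment bounds give only $O(\eps^{1/p})$.
\end{example}

The factor $K_p$ is not paid on the moment classes. As in \cite{NCG}, let $\cG_q(\sigma)$ consist of those $\mu$ with $\E_\mu\|X-x_0\|^q\le\sigma^q$ for some $x_0$.

\begin{corollary}[Moment classes]\label{cor:moments}
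If $\mu\in\cG_q(\sigma)$ and $q\ge p$, then $\Wp(\Est,\mu)\lesssim p\,(\sigma\eps^{1/p-1/q}+\Delta_p)$.
\end{corollary}

The term $\sigma\eps^{1/p-1/q}$ is the population-limit minimax risk \cite[Section 4.1]{NCG}. Taking $p=1$, $q=2$, and $\sigma=\sqrt d$ recovers the $\Wone$ guarantee of \cite{NGS} under bounded covariance.

\subsection{Approximating Lipschitz Concentration}

For a distribution $\mu$ and independent $X,X'\sim\mu$, let $\conc(\mu)=\sup_f\E|f(X)-f(X')|$, where $f$ ranges over real $1$-Lipschitz functions. If $\mu$ is uniform on $n$ points of $\R^d$, projecting onto a random line approximates $\conc(\mu)$ within $O(\sqrt{d_\star})$. The final scale of our estimator gives a better approximation.

\begin{corollary}[Approximating concentration]\label{cor:conc}
Given $n\ge3$ points of $\R^d$ with uniform distribution $\mu$, one can compute in polynomial time a number $\hat D$ with $\conc(\mu)\lesssim\hat D\lesssim(d\wedge\log n)^{1/4}\conc(\mu)$.
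\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:structure}}\label{prf:structure}

\subsubsection{Proof of Proposition~\ref{prop:expansion}}

Write $m=\mu(A^{r_0})$. Let $\mu'=(\mu-\eta\,\mu(\cdot\mid A))/(1-\eta)$, which is a probability measure bounded by $\mu/(1-\eps)$. The function $f=(r_0-\dist(\cdot,A))_+$ is $1$-Lipschitz, equals $r_0$ on $A$, and vanishes off $A^{r_0}$. Hence
\[
\int f\,d(\mu-\mu')=\frac{\eta}{1-\eta}\Bigl(r_0-\int f\,d\mu\Bigr)\ge\eta r_0(1-m)=1000\rho\,\eps^{1-1/p}(1-m).
\]
Let $(X,X')$ be an optimal coupling of $\mu$ and $\mu'$. Since $f\ge0$, the left side is at most $\E[\|X-X'\|\mathbf 1\{X\in A^{r_0}\}]\le\rho\,m^{1-1/p}$, by H\"older's inequality.

Suppose that $m\le2.03\theta$. Then $1-m\ge0.0053$. Also $m^{1-1/p}\le2.03\,\eps^{1-1/p}$, both for $p=1$ and for $p>1$. The two bounds give $5.3\le2.03$, a contradiction. \qed

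\subsubsection{Proof of Proposition~\ref{prop:absorb}}

We claim that, for $0<c\le1$ and integers $j\ge1$,
\begin{equation}\label{eq:iterate}
0\le\gamma\le c\mu\ \text{ and }\ |\gamma|\ge(1-\eps)^jc\quad\Longrightarrow\quad\Wp(\gamma,|\gamma|\mu)\le j\rho .
\end{equation}
If $|\gamma|\ge(1-\eps)c$, which includes the case $j=1$, this follows by applying \eqref{eq:res} to $\gamma/|\gamma|$. Otherwise, choose $\gamma_1$ with $\gamma\le\gamma_1\le c\mu$ and $|\gamma_1|=(1-\eps)c$. Then $\Wp(\gamma_1,(1-\eps)c\mu)\le\rho$. By Fact~\ref{fact:transport}(ii), $\gamma$ is within $\rho$ of some $\gamma'\le(1-\eps)c\mu$ of the same mass. Induction on $j$, with $(1-\eps)c$ in place of $c$, proves the claim.

The inequality $(1-\eps)^6\le1-2.003\eps$ holds at $\eps=0$ and $\eps=0.49$, and hence in between by convexity. So $\Wp(\alpha,|\alpha|\mu)\le6\rho$. Note also that $|\alpha|\ge0.018$.

Next, let $\beta_0=10^{-5}\beta$, so that $\beta_0\le0.01\mu$ and $|\beta_0|\le10^{-5}\eps$. For $0.01\le c\le1-|\beta_0|$, the measure $(c+|\beta_0|)\mu-\beta_0$ is positive and has mass $c\ge(1-\eps)(c+|\beta_0|)$. By \eqref{eq:iterate}, it is within $\rho$ of $c\mu$. Adding $\beta_0$ to both measures gives
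\[
\Wp\bigl(c\mu+\beta_0,\,(c+|\beta_0|)\mu\bigr)\le\rho .
\]
Apply this $10^5$ times, starting from $c=|\alpha|$ and leaving the remaining copies of $\beta_0$ in place. The total distance is at most $(6+10^5)\rho$. \qed

\subsubsection{Proof of Lemma~\ref{lem:width}}

The case $b=0$ is trivial, so by scaling assume $b=1$. Let $x+H$ be a maximizer, chosen as a measurable function of $g$, so that $\|H\|\le r$. Take $\xi$ independent of $g$, and put $Y_u=x+uH+\xi$ for $u\in[0,1]$. Let $M(y)=\nabla F(y)$ at points of $B(x,r+2s\sqrt k)$ where the Jacobian exists and has Frobenius norm at most $1$, and let $M(y)=0$ elsewhere.

Since $\xi$ has a density, $G$ is continuously differentiable, with $\nabla G(y)=\E\nabla F(y+\xi)$. Therefore
\begin{equation}\label{eq:path}
\E\bigl|\langle g,G(x+H)-G(x)\rangle\bigr|\le r\int_0^1\E\|M(Y_u)^\top g\|\,du .
\end{equation}

Fix $u$. Let $P$ be the law of $(g,Y_u)$, and let $Q=\cN(0,I_N)\otimes\cN(x,s^2I_k)$. By Markov's inequality, the density of $\xi$ is at most $4/3$ times that of $\cN(0,s^2I_k)$. As $\xi$ is centered and independent of $H$,
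\[
\KL(P\|Q)\le\log\frac43+\E\,\frac{\|uH+\xi\|^2-\|\xi\|^2}{2s^2}\le\log\frac43+\frac{r^2}{2s^2}.
\]
For fixed $y$, the variable $\|M(y)^\top g\|^2$ is distributed as $\sum_j\lambda_jg_j^2$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Jensen's inequality gives $\E_Q\exp(\|M^\top g\|^2/4)\le\E e^{g_1^2/4}=\sqrt2$. By the Donsker--Varadhan inequality,
\[
\E\|M(Y_u)^\top g\|^2\le4\log\frac{4\sqrt2}{3}+\frac{2r^2}{s^2}\le4\Bigl(1+\frac rs\Bigr)^2 .
\]
Substituting into \eqref{eq:path} completes the proof. \qed

\subsection{Proofs for Section~\ref{sec:estimation}}\label{prf:estimation}

We begin with two observations about test pairs.

\begin{lemma}[Interpolation]\label{lem:interp}
If $(F,b)$ is a test pair at scale $R$, then $F$ extends to a Lipschitz map on $\R^k$ with $\|\nabla F\|_\Fr^2\le b_i$ almost everywhere on $B(y_i,3R)$, for each $i$. In particular, $F$ is $\sqrt{b_i}$-Lipschitz on that ball.
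\end{lemma}

\begin{proof}
Set $F=0$ on $h\Z^k\setminus\Lambda$ and interpolate multilinearly. That is, $F(x)=\E F(Z)$, where $Z$ is the random vertex of the cell containing $x$ that has independent coordinates and mean $x$. Let $Z^j$ be the vertex of this cell that differs from $Z$ only in coordinate $j$. In the interior of the cell, $\partial_jF(x)=\E[(F(Z^j)-F(Z))/(Z^j_j-Z_j)]$, so
\[
\|\nabla F(x)\|_\Fr^2\le h^{-2}\,\E\sum_{j=1}^k\|F(Z^j)-F(Z)\|^2 .
\]
Cells have diameter $R$. If $x\in B(y_i,3R)$, then $Z\in\Lambda_i$, and \eqref{eq:G} bounds the right side by $b_i$.
\end{proof}

\begin{lemma}[Small diameter]\label{lem:diam}
If $A\subseteq[n]$ has $|A|\ge(1-\eps-2\eta)n$ and $\{y_i:i\in A\}$ has diameter at most $R$, then $R$ is admissible.
\end{lemma}

\begin{proof}
Take a test pair and $i,j\in A$. Both $z_i$ and $z_j$ lie in $B(y_i,3R)$, and $\|z_i-z_j\|\le2R$. Hence $\|F_i-F_j\|^2\le4R^2b_i$. Keeping only the terms $j\in A$ in \eqref{eq:S} gives
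\[
(1-\eps-2\eta)\bigl(\|F_i\|^2-4R^2b_i\bigr)_+\le(\eps+\eta)\|F_i\|^2 .
\]
Since $1-2\eps-3\eta\ge0.018$, it follows that $\|F_i\|^2\le\Gamma R^2b_i$. So $\Phi_R(\mathbf 1_A/n)=0$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:time}}

By Lemma~\ref{lem:diam}, the loop stops once $R$ exceeds the diameter of the data. The number of scales is thus polynomial in the input size.

Fix a scale. The cubes of side $h$ centered at the points of $\Lambda_i$ have disjoint interiors and lie in $B(y_i,4.5R)$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so $|\Lambda_i|\le19^k$. As $k\lesssim\log n$, the set $\Lambda$ has polynomial size. It can be listed by breadth-first search from the points $z_i$.

Use as variables $b$ and the Gram matrix of $(F(z)/R)_{z\in\Lambda}$. The objective is linear in them. The constraints, including \eqref{eq:S}, define a bounded convex set with a polynomial-time membership test.

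It remains to find an inner ball. If more than $(\eps+\eta)n$ of the $z_j$ equal some $z$, then \eqref{eq:S} forces $F(z)=0$, and we delete that row and column. In the remaining variables, consider the point with all $b_i=2$ and Gram matrix equal to $1/(4k^2)$ times the identity. Here \eqref{eq:G} holds with slack, and every term of \eqref{eq:S} with $z_j\ne z_i$ vanishes throughout a neighborhood. This point is therefore the center of a feasible ball of inverse polynomial radius.

Consequently $\Phi_R$ can be evaluated to any accuracy in polynomial time, and then minimized over the polytope $\cQ$. \qed

\subsubsection{Proof of Proposition~\ref{prop:sound}}\label{prf:sound}

\paragraph{Depth bound:} Let $R$ and $w$ be the scale and weights at which the loop stops. Write $f=f_S$, and define $u(z)=\E f(z+hZ)$ with $Z\sim\cN(0,I_k)$. Then $|u-f|\le h\sqrt k=R$, and
\[
u(z\pm he_j)-u(z)=\E\bigl[f(z+hZ)\,(e^{\pm Z_j-1/2}-1)\bigr].
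\]
For a fixed sign, the $k$ variables $e^{\pm Z_j-1/2}-1$ are centered and orthogonal, with variance $e-1$. Bessel's inequality and the Gaussian Poincar\'e inequality give
\[
\sum_{z'\sim z}|u(z')-u(z)|^2\le2(e-1)\Var f(z+hZ)\le4h^2 .
\]
For $a\ge0$, define
\[
F=(u-a-6R)_+\wedge\sqrt{8\Gamma}\,R,\qquad b_i=4\cdot\mathbf 1\{f(y_i)>a\}.
\]
If $f(y_i)>a$, then \eqref{eq:G} holds because truncation does not increase differences. If $f(y_i)\le a$, then $F$ vanishes on $B(y_i,5R)$, which contains $\Lambda_i$ and its neighbors, so \eqref{eq:G} again holds. In particular, $F_i=0$ for $i\notin S$, which gives \eqref{eq:S}. Thus $(F,b)$ is a test pair.

If $f(y_i)>a+LR$, then $u(z_i)>a+(L-1.5)R$, and so $F_i^2=8\Gamma R^2$. Writing $m(a)=\sum_iw_i\mathbf 1\{f(y_i)>a\}$, we obtain
\begin{equation}\label{eq:halving}
8\,m(a+LR)-4\,m(a)\le\Phi_R(w)\le\tau .
\end{equation}
Since $m(0)\le\eps+\eta$, iteration yields $m(jLR)\le(\eps+\eta)2^{-j}+\tau/4$ for all integers $j\ge0$.

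Define $\bar m\le m$ in the same way from $\bar w$. Each of its values is either $0$ or at least $\tau$, so $\bar m(jLR)\le2\eps\,2^{-j}$. Therefore
\[
\sum_i\bar w_if(y_i)^p\le2\eps\sum_{j\ge0}2^{-j}\bigl((j+1)LR\bigr)^p\le\eps\,\bigl(O(pR)\bigr)^p .
\]
If $R=R_0$, then no $f(y_i)$ lies in $(0,LR]$, so $m(LR)=m(0)$. In that case \eqref{eq:halving} gives $m(0)\le\tau/4$, whence $\bar m(0)=0$ and the sum vanishes. This proves \eqref{eq:depth}.

\paragraph{Moving the outliers:} Process the indices $i\notin I$ in any order. Assign $i$ to the inlier $\phi(i)$ that minimizes $\|y_i-y_{\phi(i)}\|$ among inliers with fewer than $1000$ earlier assignments. Let $S$ consist of the outliers and the inliers that end with $1000$ assignments. Then $|S|\le(\eps+\eta)n$. Indices outside $S$ are available throughout, so $\|y_i-y_{\phi(i)}\|\le f_S(y_i)$. Put
\[
\nu=\sum_i\bar w_i\delta_{\tilde X_i},\qquad
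\alpha_0=\sum_{i\in I}\bar w_i\delta_{X_i},\qquad
\beta_0=\sum_{i\notin I}\bar w_i\delta_{X_{\phi(i)}} .
\]
By \eqref{eq:JL} and \eqref{eq:depth}, $\Wp(\nu,\alpha_0+\beta_0)\lesssim p\,\eps^{1/p}\hat R$.

Thresholding removes mass at most $n\tau=\eta$, so $1\ge|\nu|\ge1-\eps-3\eta\ge1/2$. Hence $\alpha_0\le\hat\mu_n$ has mass at least $1-2.003\eps$, while $\beta_0\le1000\hat\mu_n$ has mass at most $\eps$. By Fact~\ref{fact:transport}, $\alpha_0+\beta_0$ is within $1001\Delta_p$ of a measure $\alpha+\beta$ that satisfies the hypotheses of Proposition~\ref{prop:absorb}. We conclude that
\[
\Wp(\nu,|\nu|\mu)\lesssim p\,\eps^{1/p}\hat R+\Delta_p+\rho .
\]
Normalizing costs a factor of at most $2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:admissible}}\label{prf:admissible}

Take $r_0$ and $\theta$ from Proposition~\ref{prop:expansion}, and set $r=3r_0$. Let $t\ge1$ be the least number such that
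\begin{equation}\label{eq:t}
M_0\,e^{-t^2/80000}\le8\cdot10^{-6}\,\theta,\qquad\text{where } M_0=1\wedge\bigl(1.002\,\theta\,\lceil2000k^{3/2}\rceil^k\bigr).
\end{equation}
Then $t\lesssim1$ if $p=1$, and $t\lesssim\sqrt\ell$ if $p>1$. It therefore suffices to show that $R$ is admissible whenever
\[
R\ge\max\bigl\{r_0+\Delta_p\eta^{-1/p},\ 2tr,\ 2\sqrt t\,k^{1/4}r\bigr\}.
\]
Fix such an $R$, and put $s=R/(2\sqrt k)$. The last two lower bounds on $R$ give
\begin{equation}\label{eq:balance}
t\,r\,(1+r/s)\le R .
\end{equation}

\paragraph{An expanding core:} By \eqref{eq:JL} and Kirszbraun's theorem, there is a $1$-Lipschitz map $\Psi:\R^d\to\R^k$ with $\Psi(\tilde X_i)=y_i$ for all $i$. Round it to a fine lattice to obtain a Borel map $\psi$ with $\|\psi-\Psi\|\le r_0$. Couple $X\sim\mu$ with a uniform index $J\in[n]$ so that $\E\|X-X_J\|^p=\Delta_p^p$. By Markov's inequality, the event
\[
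E=\{J\in I,\ \|X-X_J\|\le\Delta_p\eta^{-1/p}\}
\]
has probability at least $1-\eps-\eta$. The measure $\lambda=\PP(E\cap\{(\psi(X),J)\in\cdot\})$ has finite support $\Omega$. We write elements of $\Omega$ as $\omega=(x_\omega,i_\omega)$, and note that
\begin{equation}\label{eq:near}
\|x_\omega-y_{i_\omega}\|\le r_0+\Delta_p\eta^{-1/p}\le R .
\end{equation}
For $A\subseteq\Omega$, let $A^+$ be the set of $\omega'\in\Omega$ with $\|x_{\omega'}-x_\omega\|\le r$ for some $\omega\in A$.

Suppose that $\lambda(A)\ge\eta$. Then $A_0=\psi^{-1}(\{x_\omega:\omega\in A\})$ has $\mu(A_0)\ge\eta$. On $E\cap\{X\in A_0^{r_0}\}$, we have $(\psi(X),J)\in A^+$ almost surely. Proposition~\ref{prop:expansion} thus gives
\begin{equation}\label{eq:large}
\lambda(A)\ge\eta\quad\Longrightarrow\quad\lambda(A^+)\ge2.03\,\theta-\eps-\eta\ge1.029\,\theta .
\end{equation}

We now apply the standard pruning argument for expanders. Let $D\subseteq\Omega$ be maximal under inclusion subject to $\lambda(D)\le1.011\theta$ and $\lambda(D^+)\le1.01\lambda(D)$; the empty set meets both conditions. Since $\lambda(D^+)<1.029\theta$, \eqref{eq:large} forces $\lambda(D)<\eta\le0.001\theta$.

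Let $\kappa$ be the restriction of $\lambda$ to $\Omega\setminus D$. If $A\subseteq\Omega\setminus D$ is nonempty and $\kappa(A)\le1.01\theta$, then maximality gives $\lambda((A\cup D)^+)>1.01\lambda(A\cup D)$. Subtracting $\lambda(D^+)\le1.01\lambda(D)$ shows that $\lambda(A^+\setminus D^+)\ge1.01\lambda(A)$. Hence
\begin{equation}\label{eq:expander}
\kappa(A^+)\ge1.01\,\kappa(A)\qquad\text{for all }A\subseteq\Omega\setminus D\text{ with }\kappa(A)\le1.01\,\theta .
\end{equation}

Set $w_i=\kappa\{\omega:i_\omega=i\}$. Then $w\in\cQ$, and we will show that $\Phi_R(w)=0$. From now on, $\Omega$ denotes the support of $\kappa$, and enlargements $A^+$ are taken within it.

\paragraph{Smoothing a test pair:} Fix a test pair $(F,b)$, extended as in Lemma~\ref{lem:interp}. Define $G$ as in Lemma~\ref{lem:width}; the noise has norm at most $2s\sqrt k=R$. Abbreviate $G_\omega=G(x_\omega)$ and $b_\omega=b_{i_\omega}$. By \eqref{eq:near}, $B(x_\omega,r+R)\subseteq B(y_{i_\omega},3R)$, and so
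\begin{equation}\label{eq:GF}
\|G_\omega-F_{i_\omega}\|\le3R\sqrt{b_\omega}.
\end{equation}

Let $\zeta=10^{-11}$. Call $\omega$ \emph{flat} if $R\sqrt{b_\omega}<\zeta\|G_\omega\|$, and let $\Omega_0$ be the set of flat points. The map $G$ is $\sqrt{b_\omega}$-Lipschitz on $B(x_\omega,r)$. Together with Lemma~\ref{lem:width} and \eqref{eq:balance}, this shows that every flat $\omega$ satisfies
\begin{equation}\label{eq:flat}
t\max_{\omega'\in\{\omega\}^+}\|G_{\omega'}-G_\omega\|\le\zeta\|G_\omega\|,\qquad
t\,\E\max_{\omega'\in\{\omega\}^+}|\langle g,G_{\omega'}-G_\omega\rangle|\le2\zeta\|G_\omega\| .
\end{equation}

For flat $\omega$, let $C_\omega=\{\omega'\in\Omega_0:\|G_{\omega'}-G_\omega\|\le0.01\|G_\omega\|\}$. By \eqref{eq:GF} and flatness, $F_{i_\omega}\ne0$, and each $\omega'\in C_\omega$ has
\[
\|F_{i_{\omega'}}-F_{i_\omega}\|\le(0.01+7\zeta)\|G_\omega\|\le0.02\|F_{i_\omega}\|.
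\]
By \eqref{eq:S}, at most $(\eps+\eta)n/(1-0.02^2)$ indices $j$ satisfy $\|F_j-F_{i_\omega}\|\le0.02\|F_{i_\omega}\|$. Since $w_j\le1/n$, we obtain
\begin{equation}\label{eq:cluster}
\kappa(C_\omega)\le1.002\,\theta .
\end{equation}

By \eqref{eq:flat}, $C_\omega$ contains every flat point of $\{\omega\}^+$. A cube of side $H=2000kr$ is covered by $\lceil2000k^{3/2}\rceil^k$ cubes of diameter at most $r$. So the flat points $\omega$ with $x_\omega$ in any given cube of side $H$ have $\kappa$-mass at most $M_0$.

\paragraph{A family of sets:} On quadruples $(z,a,g,u)\in\R^k\times(0,\infty)\times\R^N\times(0,\infty)$, consider the $\sigma$-finite measure
\[
\Pi=H^{-k}dz\otimes2a\,da\otimes\cN(0,I_N)\otimes du .
\]
Put $v_\omega=tG_\omega/a$ and $e_\omega=\exp(\langle g,v_\omega\rangle-\|v_\omega\|^2/2)$, and define
\[
U=\bigl\{\omega\in\Omega:\ \|x_\omega-z\|_\infty\le H/2,\ \ a\le\|G_\omega\|,\ \ u\le e_\omega\bigr\}.
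\]
Since $e_\omega$ is the density of $\cN(v_\omega,I_N)$ with respect to $\cN(0,I_N)$,
\begin{equation}\label{eq:marginal}
\Pi(\omega\in U)=\|G_\omega\|^2 .
\end{equation}

Fix a flat $\omega$, and let $\PP_\omega$ be $\Pi$ restricted to $\{\omega\in U\}$ and normalized. Under $\PP_\omega$, the variables
\[
z,\qquad V_1=a^2/\|G_\omega\|^2,\qquad g'=g-v_\omega,\qquad V_2=u/e_\omega
\]
are independent. The first is uniform on the cube of side $H$ centered at $x_\omega$, the vector $g'$ is standard Gaussian, and $V_1,V_2$ are uniform on $[0,1]$. For every $\omega'$,
\begin{equation}\label{eq:ratio}
\log(e_{\omega'}/e_\omega)=\langle g',v_{\omega'}-v_\omega\rangle-\tfrac12\|v_{\omega'}-v_\omega\|^2 .
\end{equation}

\paragraph{The flat part of $U$ is usually small:} Let $\omega'\in\Omega_0\setminus C_\omega$. Since $a\le\|G_\omega\|$, we have $\|v_{\omega'}-v_\omega\|\ge t/100$. Conditionally on $z$ and $a$, Markov's inequality in the form $\min\{1,x\}\le\sqrt x$ and \eqref{eq:ratio} bound the probability that $u\le e_{\omega'}$ by
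\[
\E_{g'}\sqrt{e_{\omega'}/e_\omega}=e^{-\|v_{\omega'}-v_\omega\|^2/8}\le e^{-t^2/80000}.
\]
The flat points in the cube centered at $z$ have mass at most $M_0$. By \eqref{eq:t}, the expected mass of $(U\cap\Omega_0)\setminus C_\omega$ is therefore at most $8\cdot10^{-6}\theta$. Markov's inequality and \eqref{eq:cluster} yield
\begin{equation}\label{eq:small}
\PP_\omega\bigl(\kappa(U\cap\Omega_0)>1.01\,\theta\bigr)\le10^{-3}.
\end{equation}

\paragraph{$U$ usually contains all neighbors of $\omega$:} The cube centered at $z$ fails to contain $B(x_\omega,r)$ with probability at most $2kr/H=10^{-3}$. By \eqref{eq:flat} and Markov's inequality, outside a further event of probability at most $4\cdot10^{-4}$ we have
\[
10^{-4}\le V_1\le1-10^{-4},\quad V_2\le1-10^{-4},\quad
t\max_{\omega'\in\{\omega\}^+}|\langle g',G_{\omega'}-G_\omega\rangle|\le2\cdot10^4\zeta\|G_\omega\| .
\]
Suppose that neither failure occurs, and take $\omega'\in\{\omega\}^+$. Then $\|G_{\omega'}\|\ge(1-\zeta)\|G_\omega\|\ge a$. Since $a\ge\|G_\omega\|/100$, \eqref{eq:flat} and \eqref{eq:ratio} give
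\[
\log(e_{\omega'}/e_\omega)\ge-2\cdot10^6\zeta-\tfrac12(100\zeta)^2\ge-10^{-4}\ge\log V_2 .
\]
Thus $u\le e_{\omega'}$, and $\omega'\in U$. We have shown that
\begin{equation}\label{eq:padded}
\PP_\omega\bigl(\{\omega\}^+\not\subseteq U\bigr)\le2\cdot10^{-3}.
\end{equation}

\paragraph{Conclusion:} If $\kappa(U\cap\Omega_0)\le1.01\theta$, let $A=\{\omega\in\Omega_0:\{\omega\}^+\subseteq U\}$; otherwise let $A=\emptyset$. In both cases $A^+\subseteq U$ and $\kappa(A)\le1.01\theta$, so \eqref{eq:expander} gives $\kappa(U)\ge1.01\kappa(A)$. Integrating against $\Pi$ and using \eqref{eq:marginal}, \eqref{eq:small}, and \eqref{eq:padded}, we get
\[
\int_\Omega\|G_\omega\|^2\,d\kappa\ \ge\ 1.01\cdot0.997\int_{\Omega_0}\|G_\omega\|^2\,d\kappa\ \ge\ 1.005\int_{\Omega_0}\|G_\omega\|^2\,d\kappa .
\]
The points that are not flat therefore carry a fixed share of the integral:
\[
\int_\Omega\|G_\omega\|^2\,d\kappa\le201\int_{\Omega\setminus\Omega_0}\|G_\omega\|^2\,d\kappa\le201\,\zeta^{-2}R^2\sum_iw_ib_i .
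\]
By \eqref{eq:GF}, $\|F_{i_\omega}\|^2\le2\|G_\omega\|^2+18R^2b_\omega$. Hence
\[
\sum_iw_i\|F_i\|^2\le(402\,\zeta^{-2}+18)R^2\sum_iw_ib_i\le\Gamma R^2\sum_iw_ib_i .
\]
The weights $w$ were fixed before the test pair, so $\Phi_R(w)=0$. \qed

\subsubsection{Proof of Corollary~\ref{cor:moments}}

By Markov's inequality, $\mu(B(x_0,\sigma\eta^{-1/q}))\ge1-\eta$. Put $r_1=\sigma\eta^{-1/q}+\Delta_p\eta^{-1/p}$. An optimal coupling and Markov's inequality give $\hat\mu_n(B(x_0,r_1))\ge1-2\eta$, so at least $(1-\eps-2\eta)n$ inliers lie in this ball. By \eqref{eq:JL} and Lemma~\ref{lem:diam}, every scale $R\ge2r_1$ is admissible.

Moreover, $\cG_q(\sigma)\subseteq\cW_p(O(\sigma\eps^{1/p-1/q}),\eps)$ for $q\ge p$ \cite[Section 6.2.1]{NCG}. The claim now follows from \eqref{eq:stop} and Proposition~\ref{prop:sound}. \qed

\subsubsection{Proof of Corollary~\ref{cor:conc}}

Write $D=\conc(\mu)$. We may assume that the points do not all coincide, so $D>0$. If $\mu'\le c\mu$ is a probability measure, Kantorovich duality gives
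\begin{equation}\label{eq:conc}
\Wone(\mu',\mu)\le\sup_f\iint|f(x)-f(x')|\,d\mu'(x)\,d\mu(x')\le cD .
\end{equation}
In particular, $\mu\in\cW_1(2D,0.49)$.

Form a clean sample of size $11n$ from eleven copies of each point, so that $\Delta_1=0$. Corrupt one copy of each point by moving it to a location whose distance from the point set exceeds twice the diameter of that set. Run $\mathsf T$ with $\eps=0.49$. By Theorem~\ref{thm:admissible} and \eqref{eq:stop}, $\hat R\lesssim d_\star^{1/4}D$.

The inliers have total $\bar w$-weight at least $1/2-1/11\ge0.4$. Let $\nu$ be the probability measure obtained by normalizing these weights, and output $\hat D=\Wone(\nu,\mu)+\hat R$, which is computable by linear programming. Since $\nu\le3\mu$, \eqref{eq:conc} gives $\hat D\lesssim d_\star^{1/4}D$.

Conversely, let $f$ be $1$-Lipschitz with median $0$ under $\mu$, and let $S=\{i\in I:f(X_i)>0\}$. Then $|S|\le5n\le\eps\cdot11n$. For $i\in I$, the minimum defining $f_S(y_i)$ is attained at an inlier, by \eqref{eq:JL} and the placement of the outliers. So $f(X_i)_+\le2f_S(y_i)$, and \eqref{eq:depth} yields $\int f_+\,d\nu\lesssim\hat R$. The same holds for $-f$. Therefore
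\[
\E|f(X)-f(X')|\le2\int|f|\,d\mu\le2\Wone(\nu,\mu)+2\int|f|\,d\nu\lesssim\hat D .
\]
Taking the supremum over $f$ gives $D\lesssim\hat D$. \qed

\section{Concluding Remarks}

Wasserstein resilience alone permits robust estimation in polynomial time, with no moment assumption and no knowledge of a model class. Under $\Wone$, the price of efficiency is at most of order $(d\wedge\log n)^{1/4}$. Under $\Wp$, it is constant for fixed $d$ and $p$.

We prove no computational lower bound. In particular, we do not know whether the exponent $1/4$ is optimal, either for our relaxation or for all polynomial-time estimators, nor whether the factors $p$ and $\ell$ are needed. The constants and the degree of the polynomial running time are also far too large for practical use. It would be interesting to replace the lattice by a parametric vector-valued critic with a Frobenius gradient penalty, and to see whether any of the guarantee persists.

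\end{document}
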